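# Minimax Spectral Embedding of Sparse High-Dimensional Data under Unknown, Non-Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the eigenvalues and eigenfunctions of a Gaussian kernel operator from $n$ noisy observations in $\mathbb R^p$, when the signal subspace is $\ell_q$-compressible in a known basis. The convergence theorem of Hu, Ding and Kang for this problem is informative only when the noise level $\sigma$ of each coordinate tends to zero. Under weaker assumptions, a new projection gives the rate $\sigma+n^{-1/2}+b_n$ for both eigenvalues and eigenfunctions, where $b_n=\min\{(\sigma^2/n)^{1-q/2},\sigma^2\sqrt p/n\}$. When the noise entries share an unknown sub-Gaussian law, we also remove the requirement $\sigma\to0$. For $p\gtrsim\sqrt n$ and $\sigma^2=(\log n)^\beta$, the rate at any prescribed bandwidth is $n^{-1/(2+2\beta)}+b_n$. At the unknown quantile bandwidth it is $(\log n)^{-1+o(1)}$. Minimax lower bounds for the leading eigenvalue show that all these exponents are optimal.

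## 1 Introduction

Kernel spectral embedding represents data by the leading eigenvectors of an affinity matrix. For clean data, these eigenvectors approximate the eigenfunctions of an integral operator that describes the nonlinear structure of the signal. In high dimensions, the noise accumulated over many coordinates can overwhelm the distances from which the affinities are computed. We ask how accurately the operator can still be learned when the signal has a sparse representation.

We observe
$$x_i=s_i+z_i\in\mathbb R^p,\qquad s_i=\mathsf Ru_i,\qquad 1\le i\le n,\qquad p\asymp n^\alpha. \tag{1.1}$$
Here the $u_i$ are drawn from a compactly supported law $\mu$ on $\mathbb R^r$, and the noise entries have variance $\sigma^2$. The matrix $\mathsf R\in\mathbb R^{p\times r}$ has orthonormal columns. Their ordered coefficients in a known orthonormal basis $\mathsf W=(\mathsf w_1,\dots,\mathsf w_p)$ decay like $j^{-1/q}$, with $0<q<2$. The target is the operator on $L^2(\mu)$ with kernel $\exp(-\|u-v\|^2/h)$.

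### 1.1 Some Related Works

The closest work is that of Hu, Ding and Kang [10]. Their method, SPASE, keeps the basis directions of large empirical variance and then embeds the projected data. Their target bandwidth $\mathsf h$ is a quantile of the clean squared distances. Their Theorem 3.8 bounds the eigenvalue error and the pointwise error of a leading eigenfunction with eigengap $g_i$ by, respectively,
$$O_\prec(\psi_n+n^{-1/2})\quad\text{and}\quad O_\prec\Big(\psi_n+n^{-1/2}+\frac{\psi_n^{1/2}+n^{-1/2}}{g_i}\Big). \tag{1.2}$$
For $\sigma\le1$, their rate is $\psi_n\asymp\sigma^{\min(1,2-q)}+p^{1-2/q}$. Earlier, Ding and Ma [6] proved convergence without sparsity when the signal dominates the total noise, which in (1.1) means $p\sigma^2\to0$. Neither result gives convergence at a fixed $\sigma>0$.

Our projection draws on sparse PCA. Variance screening goes back to [11]. Using off-diagonal covariances improves the squared subspace error to $n^{-(1-q/2)}$, up to logarithms, at unit noise [1, 3]. The shrinkage of predicted principal component scores is studied in [13], and [12] estimates the related eigenvector bias by sample splitting. The two branches of $b_n$, and the sparse prior in our lower bound, parallel the theory of quadratic functionals in [4].

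Our second step draws on deconvolution. Moment comparison and moment matching for Gaussian mixtures are developed in [18]. Smoothed mixing distributions can be estimated at polynomial rates [9], and at nearly parametric rates for Poisson mixtures [14]. Minimum-distance fitting of a latent law with a known noise distribution is studied in [16]. Entire functions are used to handle unknown noise in [7], under a dependence condition on the signal that we do not need. Quantiles in deconvolution models are treated in [8]. None of these works gives rates for the sparse spectral problem (1.1).

### 1.2 An Overview of Main Results and Contributions

Write
$$b_n=\min\Big\{\Big(\frac{\sigma^2}{n}\Big)^{1-q/2},\ \frac{\sigma^2\sqrt p}{n}\Big\}. \tag{1.3}$$
We obtain the following rates. They hold for all eigenvalues and, after division by $g_i$, for the eigenfunctions uniformly over the signal support.

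| Bandwidth | Noise entries | Regime | Rate |
|---|---|---|---|
| quantile $\mathsf h$ | independent | $\sigma\le1$ | $\sigma+n^{-1/2}+b_n$ |
| quantile $\mathsf h$ | i.i.d., unknown law | $1\le\sigma^2\lesssim(\log n)^\beta$ | $(\log n)^{-1+o(1)}$ |
| prescribed | i.i.d., unknown law | $\sigma\lesssim1$, $\alpha\ge1/2$ | $n^{-1/2}+b_n$ |
| prescribed | i.i.d., unknown law | $\sigma^2=(\log n)^\beta$, $\alpha\ge1/2$ | $n^{-1/(2+2\beta)}+b_n$ |

Each row has a matching lower bound for the leading eigenvalue. The first, third and fourth rows are stated up to factors $n^{o(1)}$.

The first row covers the assumptions and the target of [10, Theorem 3.8]. It removes the square root in (1.2) and the term $p^{1-2/q}$. It also reduces the bias $\sigma^{2-q}$ by a factor of at least $n^{1-q/2}$. The other rows include noise levels at which (1.2) gives no information. For example, if $q\le1$, a nearly parametric rate holds at every fixed noise level and every prescribed bandwidth, however large $\alpha$ is.

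Three ideas lead to these rates. First, we estimate and undo the shrinkage caused by an imperfect projection. Second, we learn the noise law from one nearly signal-free coordinate and reconstruct the law of the projected noise with no loss in $p$. Third, we deconvolve on a complex ball, so that zeros of the noise characteristic function do no harm.

### 1.3 Organization and Notations

Section 2 describes the estimators and Section 3 states the results. Appendix A contains the proofs and Appendix B lists the standard inequalities they use.

**Conventions.** We put $\ell=\log n$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf I$ is the identity. For a matrix $H$, the law of $Hu$ with $u\sim\mu$ is $H\mu$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on the fixed parameters in the statements.

An event holds *with high probability* (w.h.p.) if, for every fixed $K$, it fails with probability at most $n^{-K}$ for large $n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $X\le n^\epsilon Y$ w.h.p. for every fixed $\epsilon>0$. Our bounds are uniform over the models satisfying the stated assumptions.

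## 2 Methodology

Let $N=\lfloor n/8\rfloor$. From the first $6N$ observations, form three disjoint batches of $N$ differences $\tilde x=(x_{2i-1}-x_{2i})/\sqrt2$. Let $S_1,S_2,S_3$ be the averages of $\tilde x\tilde x^\top$ over these batches. Let $\mathcal I$ index the remaining $m\ge n/4$ observations. If any step below is undefined, all spectral estimates are set to zero.

### 2.1 Calibrated Sparse Projection

The variance of a basis coordinate is quadratic in its signal loading, while its covariance with a strong coordinate is linear in that loading. We therefore screen by covariances.

**Algorithm 1 (Screening and calibration).**

*Step one.* Put $\hat S=\mathsf W^\top S_1\mathsf W$ and $\hat\sigma^2=\min_j\hat S_{jj}$. Define
$$d_j=\max_k|\hat S_{jk}-\hat\sigma^2\delta_{jk}|,\qquad \hat\tau=(\hat\sigma+\hat\sigma^2)\ell^2/\sqrt n,\qquad J=\{j:d_j\ge\hat\tau\}.$$

*Step two.* Let $\hat r$ be the number of eigenvalues of $\hat S_{JJ}-\hat\sigma^2\mathbf I$ above $1/\ell$. Collect corresponding orthonormal eigenvectors in $\hat V$, and put $V=\mathsf W_J\hat V$.

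*Step three.* For $a=2,3$, put $Z_a=(S_a-\hat\sigma^2\mathbf I)V$. Define
$$\hat Q_1=V^\top Z_2,\qquad \hat Q_2=\tfrac12(Z_2^\top Z_3+Z_3^\top Z_2),\qquad \hat\Gamma=\hat Q_1^{-1}\hat Q_2\hat Q_1^{-1},$$
$$\hat e=(1+\hat\sigma^2)\ell^3\big(n^{-1/2}+\hat\sigma^2\sqrt p/n\big).$$

*Output.* Set $\mathsf P=V\hat\Gamma^{1/2}$ if $p>\sqrt n$ and $\hat e<\|\hat\Gamma-\mathbf I\|\le1/2$. Otherwise set $\mathsf P=V$.

Step three corrects the shrinkage only when it exceeds the error of the correction. We always have $\|\mathsf P\|\le2$. The algorithm does not use $q$, $r$ or $\sigma$.

### 2.2 Spectral Embedding after Projection

For a probability measure $\nu$ and $h>0$, define on $L^2(\nu)$
$$(\mathcal K_{\nu,h}f)(u)=\int e^{-\|u-v\|^2/h}f(v)\,\nu(dv).$$
Let $\gamma_1(\nu,h)\ge\gamma_2(\nu,h)\ge\cdots$ be its eigenvalues, padded with zeros, and let $\phi_i$ be orthonormal eigenfunctions. The $i$th embedding coordinate is
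$$F_i(u;\nu,h)=\gamma_i^{-1/2}\int e^{-\|u-v\|^2/h}\phi_i(v)\,\nu(dv),$$
with $F_i=0$ when $\gamma_i=0$. This is the Nyström extension of $\sqrt{\gamma_i}\phi_i$, the quantity estimated in [10].

Fix $\omega\in(0,1)$. For independent $U,U'\sim\nu$, put
$$G_\nu(t)=\mathbb P(\|U-U'\|^2\le t),\qquad \mathsf h(\nu)=\inf\{t:G_\nu(t)\ge\omega\}.$$
Let $y_i=\mathsf P^\top x_i$ for $i\in\mathcal I$, and let $\hat\nu_0$ be their empirical law. Our first estimator is the spectral decomposition of $\mathcal K_{\hat\nu_0,\mathsf h(\hat\nu_0)}$, which is the usual normalized kernel matrix.

### 2.3 Deconvolution with an Unknown Noise Law

Write $M_\nu(t)=\int e^{t^\top u}\nu(du)$ for complex vectors $t$. The next algorithm takes as input a bound $B$ on $\|u_i\|$.

**Algorithm 2 (Deconvolution).**

*Step one.* Choose $j_0\in\arg\min_j(S_1)_{jj}$, in the original coordinates. For $i\in\mathcal I$, put $\zeta_i=x_{ij_0}-m^{-1}\sum_{k\in\mathcal I}x_{kj_0}$.

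*Step two.* Define
$$\hat M_0(w)=\frac1m\sum_{i\in\mathcal I}e^{w\zeta_i},\qquad \hat M_Z(t)=\prod_{j=1}^p\hat M_0((\mathsf Pt)_j),\qquad T^2=\frac{\ell}{(1+\hat\sigma^2)\log\ell}.$$

*Output.* Among probability measures on $\{u\in\mathbb R^{\hat r}:\|u\|\le2B\}$, return a measure $\hat\nu$ that minimizes, to within $1/n$,
$$\mathcal L(\nu)=\sup_{t\in\mathbb C^{\hat r},\ \|t\|\le T}|M_{\hat\nu_0}(t)-M_\nu(t)\hat M_Z(t)|.$$

The criterion is convex and weakly continuous. One can therefore choose $\hat\nu$ measurably and with finite support. Our second estimator is the spectral decomposition of $\mathcal K_{\hat\nu,h}$, which is then a weighted kernel matrix.

## 3 Main Results

### 3.1 Notations and Assumptions

Fix $q\in(0,2)$, $\alpha>0$, $\beta\ge0$ and $B\ge1$. Let $A=\mathsf W^\top\mathsf R$ have rows $A_j$, and put $\rho_j=\|A_j\|$.

**Assumption 3.1.** Model (1.1) holds, together with the following conditions.

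1. The $u_i$ are i.i.d. with law $\mu$, and $r\le B$, $\|u_i\|\le B$ and $\Sigma=\operatorname{Cov}(u_i)\succeq B^{-1}\mathbf I$.
2. The decreasing rearrangement of $(\rho_j)$ satisfies $\rho_{(j)}\le Bj^{-1/q}$.
3. The entries $z_{ij}$ are independent of each other and of the signals. They have mean zero and variance $\sigma^2>0$, and $\mathbb Ee^{tz_{ij}}\le e^{B\sigma^2t^2}$ for all real $t$.

**Assumption 3.2.** The bandwidth $\mathsf h=\mathsf h(\mu)$ is at least $1/B$. For $0<t\le1/B$,
$$G_\mu(\mathsf h+t)\ge\omega+t/B,\qquad G_\mu(\mathsf h-t)\le\omega-t/B.$$

The hypotheses of [10, Theorem 3.8] imply both assumptions for some $B$. Indeed, condition 2 follows from their Lemma C.1, and Assumption 3.2 follows by integrating their positive local density. We need neither a manifold structure nor a lower bound on the coefficients.

Where indicated, we also assume
$$\sigma^2\le B(\log n)^\beta. \tag{3.1}$$

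For a target bandwidth $h$, let $g_i=\inf_{j\ne i}|\gamma_i(\mu,h)-\gamma_j(\mu,h)|$. We measure the error of an estimate $(\nu,h')$ by
$$\begin{aligned}\mathcal E(\nu,h';h)={}&\sup_{i\ge1}|\gamma_i(\nu,h')-\gamma_i(\mu,h)|\\&+\sup_{i\ge1}\ g_i\min_{s=\pm1}\ \sup_{u\in\operatorname{supp}\mu}\big|F_i(\mathsf P^\top\mathsf Ru;\nu,h')-sF_i(u;\mu,h)\big|.\end{aligned}$$
As in [10], eigenfunctions are compared at clean signal points. A bound on $\mathcal E$ controls both errors in (1.2), simultaneously in the index and the point.

### 3.2 Recovery of Pairwise Distances

**Theorem 3.3 (Near-isometric projection).** Suppose Assumption 3.1 and (3.1) hold. Then w.h.p. $\hat r=r$, and there is a random orthogonal matrix $O$ such that
$$\|\mathsf P^\top\mathsf R-O\|\prec n^{-1/2}+b_n.$$
Consequently, $\mathsf P^\top$ changes all squared distances between clean signals by $O_\prec(n^{-1/2}+b_n)$.

### 3.3 Convergence of Spectral Embedding

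**Theorem 3.4 (Independent noise).** Under Assumptions 3.1 and 3.2,
$$\mathcal E\big(\hat\nu_0,\mathsf h(\hat\nu_0);\mathsf h\big)\prec\sigma+n^{-1/2}+b_n.$$

**Theorem 3.5 (Non-vanishing noise).** Suppose Assumption 3.1 and (3.1) hold and the $z_{ij}$ are identically distributed. Put $\kappa=\min(\alpha,1/2)$.

(a) Simultaneously over bandwidths,
$$\sup_{h\ge1/B}\mathcal E(\hat\nu,h;h)\prec n^{-\kappa/(1+\beta)}+b_n.$$

(b) If Assumption 3.2 also holds, then for every fixed $\epsilon>0$, w.h.p.,
$$\mathcal E\big(\hat\nu,\mathsf h(\hat\nu);\mathsf h\big)\le(\log n)^{-1+\epsilon}.$$

**Remark 3.6.** Take $q=3/2$, $p=n$ and $\sigma=n^{-1/4}$. The bounds (1.2) are $n^{-1/8}$ for eigenvalues and $n^{-1/16}$ for eigenfunctions with a fixed gap. Theorem 3.4 gives $n^{-1/4}$ for both. Theorem 3.5(a) gives $n^{-1/2}$ at every prescribed bandwidth, and it continues to do so when $\sigma$ is any fixed constant. Since that bound is simultaneous in $h$, it also applies to the clean operator at any data-dependent bandwidth $h\ge1/B$.

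### 3.4 Minimax Lower Bounds

Let $\mathcal P$ be the class of models that satisfy Assumptions 3.1 and 3.2 and have $N(0,\sigma^2)$ noise entries, with $\sigma$ known. We call $a_n$ a *lower rate* for a functional $\vartheta(\mu)$ if, for some $c>0$ and all large $n$,
$$\inf_{\hat\vartheta}\sup_{\mathcal P}\mathbb P\big(|\hat\vartheta-\vartheta(\mu)|\ge ca_n\big)\ge1/4.$$

**Theorem 3.7 (Optimality).** Fix $h,\epsilon>0$. Let $B$ be sufficiently large in terms of $q,\omega,h$, and assume (3.1).

(a) A lower rate for $\gamma_1(\mu,\mathsf h(\mu))$ is
$$n^{-1/2}+b_n+\min(\sigma,1)(\log n)^{-1-\epsilon}.$$

(b) A lower rate for $\gamma_1(\mu,h)$ is $n^{-1/2}+b_n$. If $\sigma^2\ge(\log n)^\beta$, then $n^{-1/(2+2\beta)-\epsilon}+b_n$ is also a lower rate.

**Remark 3.8.** The lower bounds concern eigenvalues, and hence the combined loss $\mathcal E$, over the class $\mathcal P$. We do not prove separate lower bounds for eigenfunctions, or optimality of Theorem 3.5(a) when $\alpha<1/2$.

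The common noise law in Theorem 3.5 cannot simply be dropped. Step 4 of Appendix A.3 gives two fixed, bounded, centered laws with equal variances and different values of $\gamma_1(\cdot,h)$. Take $\mathsf W=\mathbf I$ and $\mathsf R=\mathsf w_1$. Use one law for the signal and the other for the first noise coordinate. Exchanging the two laws changes the target and leaves the distribution of the data unchanged.

## Appendix A. Technical Proofs

### A.1 Proofs for Recovery of Pairwise Distances

Put $\Lambda=\mathsf R\Sigma\mathsf R^\top$, so that $\mathbb ES_a=\Lambda+\sigma^2\mathbf I$. Define $|v|_*=\|\mathsf R^\top v\|+\sigma\|v\|$. The sub-Gaussian norm of $v^\top\tilde x$ is at most $C|v|_*$. By (B1), for deterministic $v,v'$,
$$|v^\top(S_a-\mathbb ES_a)v'|\le|v|_*|v'|_*\,\ell/\sqrt n \tag{A.1}$$
with probability at least $1-2e^{-c\ell^2}$. Thus (A.1) holds w.h.p. for polynomially many pairs at once. By conditioning, these pairs may depend on the other batches. Note also that $|v|_*^2\asymp v^\top(\mathbb ES_a)v$.

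**Lemma A.1 (Screening).** Suppose Assumption 3.1 and (3.1) hold. Put $\tau=(\sigma+\sigma^2)\ell^2/\sqrt n$ and $\rho_*=\min_j\rho_j$. Then w.h.p. $\hat r=r$ and
$$\hat\sigma^2\asymp\sigma^2+\rho_*^2,\qquad |\hat\sigma^2-\sigma^2|\lesssim\rho_*^2+\sigma^2\ell/\sqrt n, \tag{A.2}$$
$$\|(\mathbf I-VV^\top)\mathsf R\|^2\lesssim\ell^2/n+\min(\tau^{2-q},p\tau^2). \tag{A.3}$$

*Proof.* Since $A^\top A=\mathbf I$, we have $\rho_j\le1$ and $\rho_*^2\le r/p$. Write $\hat S=A\Sigma A^\top+\sigma^2\mathbf I+E$. By (A.1), w.h.p.,
$$|E_{jk}|\le(\rho_j+\sigma)(\rho_k+\sigma)\ell/\sqrt n\quad\text{for all }j,k.$$
In particular, $\hat S_{jj}=(1+O(\ell/\sqrt n))(\sigma^2+A_j\Sigma A_j^\top)$. This proves (A.2).

Choose a constant $K$ such that $\sum_{k>K}B^2k^{-2/q}\le1/2$. The vector $v=A\Sigma A_j^\top$ satisfies
$$\|v\|=\|\Sigma A_j^\top\|\asymp\rho_j,\qquad |v_k|\le\rho_k\|v\|.$$
At least half of $\|v\|^2$ therefore lies on $K$ coordinates, so $\max_k|A_k\Sigma A_j^\top|\asymp\rho_j$. Both $|E_{jk}|$ and $|\hat\sigma^2-\sigma^2|$ are at most $o(1)\rho_j+C\tau/\ell$. Hence
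$$c\rho_j-C\tau/\ell\le d_j\le C\rho_j+C\tau/\ell.$$
By (A.2), $c\tau\le\hat\tau\le C\tau+o(1)\rho_*$. It follows that
$$\{j:\rho_j\ge C'\tau\}\subset J\subset J_*:=\{j:\rho_j\ge c'\tau\}.$$
The set $J_*$ is deterministic. The sparsity assumption gives
$$\sum_{j\notin J}\rho_j^2+|J_*|\tau^2\lesssim\sum_j\min(\rho_j^2,\tau^2)\lesssim\min(\tau^{2-q},p\tau^2). \tag{A.4}$$
The right side is polynomially small in $n$. In particular, $J$ is nonempty.

We now split $E_{J_*J_*}$ into its signal, cross and noise parts. Applying (B1) entrywise, the signal part has norm $O(\ell/\sqrt n)$ and the cross part has norm $O(\sigma\ell\sqrt{|J_*|/n})$. By (B2), the noise part has norm at most
$$C\sigma^2\big(\ell\sqrt{|J_*|/n}+\ell^2|J_*|/n\big).$$
Since $|J_*|\tau^2=o(1)$, we obtain w.h.p.
$$\|E_{JJ}\|\le\|E_{J_*J_*}\|\lesssim\ell/\sqrt n+\tau\sqrt{|J_*|}.$$

By (A.4), $A_J\Sigma A_J^\top$ has rank $r$ and its nonzero eigenvalues exceed $1/(2B)$. Also $\|E_{JJ}\|+|\hat\sigma^2-\sigma^2|=o(1/\ell)$. Weyl's inequality gives $\hat r=r$. A scalar shift does not change eigenvectors, so (B4) gives
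$$\|(\mathbf I-\hat V\hat V^\top)A_J\|\lesssim\|E_{JJ}\|.$$
Adding the rows outside $J$ and using (A.4) proves (A.3). ∎

**Proof of Theorem 3.3.** Work on the event of Lemma A.1. Define
$$H_0=V^\top\mathsf R,\qquad \Gamma=(H_0H_0^\top)^{-1},\qquad O=\Gamma^{1/2}H_0,\qquad \theta=\|\Gamma-\mathbf I\|.$$
Since $\mathbf I-H_0^\top H_0=\mathsf R^\top(\mathbf I-VV^\top)\mathsf R$, these quantities are well defined, $O$ is orthogonal, and
$$\|H_0-O\|\lesssim\theta\prec n^{-1}+\min\{(\sigma^2/n)^{1-q/2},p\sigma^2/n\}. \tag{A.5}$$
This proves the theorem when $p\le\sqrt n$.

Suppose $p>\sqrt n$, and put
$$e_n=(1+\sigma^2)\ell^2(n^{-1/2}+\sigma^2\sqrt p/n).$$
By (A.2), $\hat e\asymp\ell e_n$. Write $Z_a=X+E_a$, where
$$X=\Lambda V+(\sigma^2-\hat\sigma^2)V,\qquad E_a=(S_a-\mathbb ES_a)V.$$
The matrices $X$ and $V$ depend only on the first batch. By (A.1) and (A.2),
$$\|X-\Lambda V\|+\|X^\top E_a\|+\|V^\top E_a\|\lesssim(1+\sigma^2)\ell/\sqrt n.$$
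For a column $v$ of $E_3$, apply (A.1) to the columns of $\mathsf R$ and to all coordinate vectors. This gives
$$\|\mathsf R^\top v\|\lesssim(1+\sigma)^2\ell/\sqrt n,\qquad \|v\|\lesssim(1+\sigma)(1+\sigma\sqrt p)\ell/\sqrt n.$$
Since $v$ is independent of the second batch, another application of (A.1) gives
$$\|E_3^\top E_2\|\lesssim(1+\sigma)^2(1+\sigma+\sigma^2\sqrt p)\ell^2/n\lesssim e_n.$$

Put $Q_k=V^\top\Lambda^kV=H_0\Sigma^kH_0^\top$ for $k=1,2$. We have shown that
$$\|\hat Q_1-Q_1\|\lesssim(1+\sigma^2)\ell/\sqrt n,\qquad \|\hat Q_2-Q_2\|\lesssim e_n.$$
The inverse of $Q_1$ is bounded, and $Q_1^{-1}Q_2Q_1^{-1}=\Gamma$. Hence $\|\hat\Gamma-\Gamma\|\le Ce_n\le\hat e/4$.

If the correction is applied, then $\theta\ge3\hat e/4$ and
$$\|\mathsf P^\top\mathsf R-O\|\le\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\lesssim\hat e.$$
Otherwise the error is $O(\theta)$, and there are two possibilities. If $\|\hat\Gamma-\mathbf I\|\le\hat e$, then $\theta\le2\hat e$. If $\|\hat\Gamma-\mathbf I\|>1/2$, then $\hat e/4\ge1/2-\theta\ge\theta$. In every case the error is $O(\min(\theta,\hat e))$. By (A.5), this is $O_\prec(n^{-1/2}+b_n)$. ∎

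### A.2 Proofs for Spectral Convergence

We use the standard representation of an integral operator on a reproducing kernel Hilbert space; see [15]. Let $\mathcal H$ be the space with kernel $e^{-\|u-v\|^2}$ and features $k_u$. Then $\|k_u\|=1$ and $\|k_u-k_v\|\le\sqrt2\|u-v\|$. Define
$$\mathcal C_{\nu,h}=\int k_{u/\sqrt h}\otimes k_{u/\sqrt h}\,\nu(du).$$
If $\iota:\mathcal H\to L^2(\nu)$ maps $f$ to $f(\cdot/\sqrt h)$, then $\iota^*\iota=\mathcal C_{\nu,h}$ and $\iota\iota^*=\mathcal K_{\nu,h}$. The two operators thus have the same positive eigenvalues. For $\gamma_i>0$, we have $F_i(u;\nu,h)=f_i(u/\sqrt h)$ with $f_i$ a unit eigenvector of $\mathcal C_{\nu,h}$. In particular, $|F_i|\le1$ and $\mathcal E\le3$.

For any coupling of $U\sim\nu$ and $U'\sim\nu'$, the feature bounds give
$$\|\mathcal C_{\nu,h}-\mathcal C_{\nu',h'}\|\le2\sqrt2\,\mathbb E\|U/\sqrt h-U'/\sqrt{h'}\|. \tag{A.6}$$
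With $X\sim N(0,4\mathbf I/h)$, we also have
$$\begin{aligned}\|\mathcal C_{\nu,h}-\mathcal C_{\nu',h}\|_{\rm HS}^2&=\iint e^{-2\|u-v\|^2/h}(\nu-\nu')(du)(\nu-\nu')(dv)\\&=\mathbb E|M_\nu(\mathrm iX)-M_{\nu'}(\mathrm iX)|^2.\end{aligned}\tag{A.7}$$

Below, $H=\mathsf P^\top\mathsf R$. In the proofs of the two theorems we condition on the first three batches, on the events of Section A.1.

**Lemma A.2 (Spectral stability).** If $\hat r=r$ and $O$ is orthogonal, then
$$\mathcal E(\nu,h';h)\le5\|\mathcal C_{\nu,h'}-\mathcal C_{O\mu,h}\|+2B\|H/\sqrt{h'}-O/\sqrt h\|.$$

*Proof.* Let $\Delta$ be the first norm on the right. Weyl's inequality bounds every eigenvalue error by $\Delta$. If $g_i\le2\Delta$, the $i$th eigenfunction term is at most $2g_i\le4\Delta$.

Otherwise $\hat\gamma_i=\gamma_i(\nu,h')$ is positive, because $g_i\le\gamma_i(\mu,h)$. It lies at distance at least $g_i/2$ from the spectrum of $\mathcal C_{O\mu,h}$ on the orthogonal complement of the $i$th eigenvector $f_i$. Its unit eigenvector $\hat f_i$ satisfies $\|(\mathcal C_{O\mu,h}-\hat\gamma_i)\hat f_i\|\le\Delta$. The component of $\hat f_i$ orthogonal to $f_i$ therefore has norm at most $2\Delta/g_i$. Hence $\|\hat f_i-sf_i\|\le2\sqrt2\Delta/g_i$ for some sign $s$. Finally,
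$$|\hat f_i(Hu/\sqrt{h'})-sf_i(Ou/\sqrt h)|\le\|\hat f_i-sf_i\|+\sqrt2\|Hu/\sqrt{h'}-Ou/\sqrt h\|.$$
Multiplying by $g_i\le1$ proves the claim. ∎

**Proof of Theorem 3.4.** Since $\mathcal E\le3$, we may assume $\sigma\le1$, so that Theorem 3.3 applies. Let $\mu_m$ be the empirical law of $(u_i)_{i\in\mathcal I}$.

The variable $G_{\mu_m}(t)$ has bounded differences $2/m$, and its mean is within $1/m$ of $G_\mu(t)$. As in [10], applying (B3) at $t=\mathsf h\pm\ell/\sqrt n$ and using Assumption 3.2 gives $|\mathsf h(\mu_m)-\mathsf h|\le\ell/\sqrt n$ w.h.p. Similarly, $\|\mathcal C_{O\mu_m,\mathsf h}-\mathcal C_{O\mu,\mathsf h}\|_{\rm HS}$ has mean at most $m^{-1/2}$ and bounded differences $2/m$. It is therefore at most $\ell/\sqrt n$ w.h.p.

Since $\|\mathsf P\|\le2$ and $r\le B$, sub-Gaussian tails give $\max_{i\in\mathcal I}\|\mathsf P^\top z_i\|\prec\sigma$. Thus
$$\eta:=\max_{i\in\mathcal I}\|y_i-Ou_i\|+\|H-O\|+\ell/\sqrt n\prec\sigma+n^{-1/2}+b_n.$$
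Each pairwise distance changes by at most $2\eta$, so
$$\big|\sqrt{\mathsf h(\hat\nu_0)}-\sqrt{\mathsf h(\mu_m)}\big|\le2\eta.$$
If $\eta$ is below a small constant, (A.6) and Lemma A.2 give $\mathcal E\lesssim\eta$. Otherwise the same conclusion follows from $\mathcal E\le3$. ∎

For Theorem 3.5, put $T_0^2=\ell/((1+\sigma^2)\log\ell)$. By (A.2), $T\asymp T_0$. For every fixed $C$,
$$\exp(CT_0+C\sigma^2T_0^2)=n^{o(1)}. \tag{A.8}$$

**Lemma A.3 (Empirical transforms).** Let $X_1,\dots,X_m$ be i.i.d. in $\mathbb R^d$, with $d\le B$. Suppose $\mathbb Ee^{v^\top X_1}\le\exp(C\|v\|+C\sigma^2\|v\|^2)$ for real $v$. For deterministic $T'\lesssim T_0$,
$$\sup_{t\in\mathbb C^d,\ \|t\|\le T'}\Big|\frac1m\sum_ie^{t^\top X_i}-\mathbb Ee^{t^\top X_1}\Big|\prec n^{-1/2}.$$

*Proof.* The difference $\Xi(t)$ inside the absolute value is entire. Cauchy's formula bounds the supremum by $2^d$ times the average of $|\Xi|$ over the torus $|t_1|=\dots=|t_d|=2T'$. For each fixed $k\ge2$, (B5) and (A.8) give $\|\Xi(t)\|_{L^k}\le n^{-1/2+o(1)}$ uniformly on this torus. Apply Minkowski's inequality, and then Markov's inequality with $k$ large. ∎

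The next lemma is a classical consequence of the Poisson–Jensen formula.

**Lemma A.4 (Division).** Let $D,M$ be entire functions on $\mathbb C$, with $M(0)=1$. Then
$$\max_{|w|\le T/2}|D(w)|\le\max_{|w|=T}|D(w)M(w)|\cdot\max_{|w|=T}|M(w)|^2.$$

*Proof.* Assume $D\not\equiv0$, and put $M_*=\max_{|w|=T}|M(w)|$. On the circle $|w|=T$,
$$\log|D|=\log|DM|-\log M_*+\log(M_*/|M|).$$
The last term is nonnegative. By Jensen's formula, its average is at most $\log M_*$. The Poisson kernel at a point of modulus at most $T/2$ has average one and is bounded by three. Subharmonicity of $\log|D|$ now gives the result. ∎

**Proof of Theorem 3.5.** Note that $n^{-1/2}+p^{-1}\asymp n^{-\kappa}$. Put $M_0(w)=\mathbb Ee^{wz_{11}}$, so that $|M_0(w)|\le e^{B\sigma^2|w|^2}$.

*Step 1: the law of one noise entry.* Let $\mathsf R_j$ be the $j$th row of $\mathsf R$. By (A.1), w.h.p.,
$$(S_1)_{jj}=(1+O(\ell/\sqrt n))(\sigma^2+\mathsf R_j\Sigma\mathsf R_j^\top)\quad\text{for all }j.$$
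Some row has squared norm at most $r/p$. The choice of $j_0$ therefore gives $\|\mathsf R_{j_0}\|^2\prec n^{-\kappa}$.

For $i\in\mathcal I$, we have $x_{ij_0}-\mathbb Ex_{ij_0}=z_{ij_0}+\xi_i$, where $\xi_i=\mathsf R_{j_0}(u_i-\mathbb Eu_i)$. The variable $\xi_i$ is centered, independent of the noise, and bounded by $2B\|\mathsf R_{j_0}\|$. Uniformly for $|w|\le2T$,
$$|\mathbb Ee^{w\xi_i}-1|\le|w|^2e^{2B|w|}\mathbb E\xi_i^2\prec n^{-\kappa}.$$
The sample mean of $z_{ij_0}+\xi_i$ is $O_\prec(n^{-1/2})$. Sample centering thus multiplies the empirical transform by $1+O_\prec(n^{-1/2})$. Lemma A.3 and (A.8) yield
$$\delta_0:=\max_{|w|\le2T}|\hat M_0(w)-M_0(w)|\prec n^{-\kappa}.$$

*Step 2: the projected noise.* Both $\hat M_0$ and $M_0$ have value one and derivative zero at the origin. Schwarz's lemma gives
$$|\hat M_0(w)-M_0(w)|\le\delta_0|w|^2/(4T^2),\qquad |w|\le2T.$$
On this disc, both functions are therefore bounded in modulus by $\exp\{(B\sigma^2+\delta_0/(4T^2))|w|^2\}$.

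The transform of $\mathsf P^\top z_i$ is $M_Z(t)=\prod_jM_0((\mathsf Pt)_j)$. For $\|t\|\le T$, we have $\sum_j|(\mathsf Pt)_j|^2\le4T^2$. Telescoping the two products gives the dimension-free bound
$$\sup_{\|t\|\le T}|\hat M_Z(t)-M_Z(t)|\le\delta_0e^{4B\sigma^2T^2+\delta_0}\prec n^{-\kappa}. \tag{A.9}$$

*Step 3: removing the noise.* The measure $H\mu$ is feasible in Algorithm 2, and $y_i$ has transform $M_{H\mu}M_Z$. Every feasible $\nu$ satisfies $|M_\nu(t)|\le e^{2BT}$ for $\|t\|\le T$. Lemma A.3 and (A.9) give $\mathcal L(H\mu)\prec n^{-\kappa}$, and hence $\mathcal L(\hat\nu)\prec n^{-\kappa}$.

Put $D=M_{\hat\nu}-M_{H\mu}$. The triangle inequality and (A.9) give
$$\sup_{\|t\|\le T}|D(t)M_Z(t)|\prec n^{-\kappa}.$$
Applying Lemma A.4 on each complex line through the origin and using (A.8), we obtain
$$\delta:=\sup_{\|t\|\le T/2}|D(t)|\prec n^{-\kappa}.$$
For a real unit vector $v$, write $D(wv)=\sum_{k\ge1}a_k(v)w^k$. Cauchy's estimate and the bounded supports imply
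$$|a_k(v)|\le\min\{\delta(2/T)^k,\ 2(2B)^k/k!\}. \tag{A.10}$$

*Step 4: proof of (a).* For $h\ge1/B$, the Gaussian vector in (A.7) satisfies $(\mathbb E\|X\|^{2k})^{1/2}\le(Ck)^{k/2}$. By Minkowski's inequality and (A.10), for any integer $L$,
$$\sup_{h\ge1/B}\|\mathcal C_{\hat\nu,h}-\mathcal C_{H\mu,h}\|_{\rm HS}\le\delta\sum_{k=1}^L(Ck/T^2)^{k/2}+\sum_{k>L}(C/k)^{k/2}.$$
Choose $L=\lceil2\kappa\ell/((1+\beta)\log\ell)\rceil$. Then $L/T^2\lesssim\ell^\beta$ and $C^L=n^{o(1)}$. The right side is at most
$$\delta\,n^{\kappa\beta/(1+\beta)+o(1)}+n^{-\kappa/(1+\beta)+o(1)}\prec n^{-\kappa/(1+\beta)}.$$
Theorem 3.3 and (A.6) now give
$$\sup_{h\ge1/B}\|\mathcal C_{\hat\nu,h}-\mathcal C_{O\mu,h}\|\prec n^{-\kappa/(1+\beta)}+b_n. \tag{A.11}$$
Lemma A.2 proves (a).

*Step 5: proof of (b).* We may assume $\epsilon<1$. Now take
$$L=\Big\lceil\frac{\kappa\ell}{(1+\beta)\log\ell}\Big\rceil,\qquad \Omega=\frac{L}{4eB}.$$
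Since $\Omega/T\lesssim\ell^{(1+\beta)/2}$, (A.10) gives w.h.p.
$$\sup_{v\in\mathbb R^r,\ \|v\|\le\Omega}|D(\mathrm iv)|\le\delta n^{\kappa/2+o(1)}+2^{1-L}\le2^{2-L}.$$

Fix a random vector $Y$ with a Schwartz density whose characteristic function vanishes outside the unit ball. Convolve $\hat\nu$ and $H\mu$ with the law of $Y/\Omega$. By Fourier inversion, the resulting densities differ by at most $C\Omega^r2^{-L}$. Each puts mass at most $\mathbb P(\|Y\|>\Omega)$ outside the ball of radius $2B+1$. Their total variation distance is thus $o(1/\ell)$.

Since $Y$ has all moments, we also have $\mathbb P(\|Y\|/\Omega>\ell^{-1+\epsilon/2})=o(1/\ell)$. Moreover, $\|H-O\|$ is polynomially small. Hence $\hat\nu$ and $O\mu$ can be coupled to within distance $s=3\ell^{-1+\epsilon/2}$, outside an event of probability $s$. It follows that, for all $t$,
$$G_\mu(t-Cs)-2s\le G_{\hat\nu}(t)\le G_\mu(t+Cs)+2s.$$
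Assumption 3.2 gives $|\mathsf h(\hat\nu)-\mathsf h|\lesssim s$. Combining (A.6), (A.11) and Lemma A.2 proves (b). ∎

### A.3 Proofs for Minimax Lower Bounds

We begin with two observations.

First, all laws used below have densities bounded above and below on an interval or rectangle whose side lengths are bounded above and below. Such laws satisfy Assumption 3.2 uniformly. Indeed, the density of $U-U'$ is bounded above, and it is bounded below on compact subsets of the interior of the difference box. Hence $\sqrt{\mathsf h}$ stays away from zero and from the diameter, and the density of $\|U-U'\|$ is bounded below near $\sqrt{\mathsf h}$.

Second, for such a law $\nu$ and for $h'<h$ in a fixed compact subset of $(0,\infty)$,
$$\gamma_1(\nu,h)-\gamma_1(\nu,h')\ge c(h-h'). \tag{A.12}$$
To see this, take a nonnegative unit top eigenfunction at bandwidth $h'$. The kernel is bounded above and below on the support, so the eigenvalue equation bounds this function below by a positive constant. Using it in the Rayleigh quotient at bandwidth $h$ proves (A.12).

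**Proof of Theorem 3.7.** It suffices to prove each term separately, using (B6). In Steps 1, 2 and 4 we take $r=1$ and $\mathsf R=\mathsf w_1$, so that only the coordinates $\mathsf w_1^\top x_i$ are informative. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

*Step 1: the cost of the quantile bandwidth.* Let $\mu^a$ be uniform on $[-1,1]$, and put $d=\sqrt{\mathsf h(\mu^a)}\in(0,2)$. Define
$$\chi(u)=\exp\{-(1-u^2)^{-2/\epsilon}\}\mathbf 1_{\{|u|<1\}}.$$
This standard Gevrey bump satisfies $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{1+\epsilon/2}$. For large real $k$ with $\sin(kd)=1$, let $\nu_k$ have density $1/2+\Delta(u)$ on $[-1,1]$, where $\Delta(u)=\chi(u)\sin(ku)/4$.

Put $a(t)=\int\chi(u)\chi(u+t)\,du$. This function is smooth and even, and $a(d)>0$. The product formula for sines and integration by parts give, uniformly in $t$,
$$\int\Delta(u)\Delta(u+t)\,du=\frac{a(t)\cos(kt)}{32}+O(k^{-2}).$$
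The terms linear in $\Delta$ contribute nothing to the distance distribution, because $\Delta$ is odd. Integrating over $|t|\le d$, we get
$$G_{\nu_k}(d^2)-\omega=\frac{a(d)}{16k}+O(k^{-2}).$$
The distance densities are uniformly bounded, so $\mathsf h(\nu_k)\le\mathsf h(\mu^a)-c/k$.

Integrating by parts twice in each variable in (A.7) shows that $\|\mathcal C_{\nu_k,h'}-\mathcal C_{\mu^a,h'}\|=O(k^{-2})$ at $h'=\mathsf h(\nu_k)$. Together with (A.12), this gives
$$\gamma_1(\mu^a,\mathsf h(\mu^a))-\gamma_1(\nu_k,\mathsf h(\nu_k))\ge c/k. \tag{A.13}$$

The Hermite polynomial formula gives $\|\varphi_\sigma^{(j)}\|_1\le\sigma^{-j}\sqrt{j!}$. Integrating by parts $j$ times,
$$\|\Delta*\varphi_\sigma\|_1\le k^{-j}\sum_{i=0}^j\binom ji\|\chi^{(i)}\|_1\|\varphi_\sigma^{(j-i)}\|_1\le C\Big(\frac{Cj^{1+\epsilon/2}}{k\min(\sigma,1)}\Big)^j.$$
Take $j=\lceil\ell\rceil$ and an admissible $k\asymp\ell^{1+\epsilon}/\min(\sigma,1)$. The bound is then $o(1/n)$, so the two sample distributions have total variation distance $o(1)$. With (A.13), this proves the last term in (a).

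*Step 2: the parametric term.* Let $\vartheta$ denote either target. There is a fixed law $\mu^b$, with density bounded above and below on $[-1,1]$, such that $\vartheta(\mu^b)\ne\vartheta(\mu^a)$. For the quantile target, use (A.13) with a fixed large $k$. For the prescribed bandwidth, put most of the mass near zero. Then $\gamma_1(\mu^b,h)$ is close to one, whereas $\gamma_1(\mu^a,h)<1$.

Divide the path $(1-t)\mu^a+t\mu^b$ into $\lceil C\sqrt n\rceil$ equal steps. On some step, $\vartheta$ changes by at least $cn^{-1/2}$. For large $C$, the endpoints of each step have chi-square divergence at most $1/(2n)$. The divergence between the samples, with or without noise, is at most $e^{1/2}-1<1$. This proves the term $n^{-1/2}$.

*Step 3: the cost of the unknown subspace.* Let $U^a\sim\mu^a$ and $U^b\sim\mu^b$ be independent, and let $\mu_t$ be the law of $(U^a,\sqrt t\,U^b)$.

The function $t\mapsto\vartheta(\mu_t)$ is not constant. At a prescribed bandwidth it equals $\gamma_1(\mu^a,h)\gamma_1(\mu^b,h/t)$, which is strictly decreasing by (A.12). The quantile target is invariant under dilations. It is also continuous under uniformly small displacements of the points, by (A.6). It therefore tends to $\vartheta(\mu^a)$ as $t\to0$ and to $\vartheta(\mu^b)$ as $t\to\infty$.

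Fix $0<t_0<t_1$ with $\vartheta(\mu_{t_0})\ne\vartheta(\mu_{t_1})$. Put
$$K=\big\lfloor\min\{\sqrt p,(n/\sigma^2)^{q/2}\}\big\rfloor,$$
so that $K\sigma^2/n\asymp b_n=o(1)$. Divide $[t_0,t_1]$ into equal steps of length $\delta\in[K\sigma^2/(4n),K\sigma^2/(2n)]$. On some step $[t,t+\delta]$, the target changes by at least $c\delta$.

Choose $K$ disjoint blocks of equal size, at least $K/2$, in $\{3,\dots,p\}$. Independently in each block, select a uniform index and a uniform sign. Let $v$ have coefficient $\pm\sqrt{\delta/K}$ on each selected $\mathsf w_j$, and zero elsewhere. We compare the models
$$\mu=\mu_t,\quad\mathsf R=(\mathsf w_1,\mathsf w_2),\qquad\text{and}\qquad\mu=\mu_{t+\delta},\quad\mathsf R=\Big(\mathsf w_1,\frac{\sqrt t\,\mathsf w_2+v}{\sqrt{t+\delta}}\Big).$$
Since $\delta/K\le\sigma^2/n\le K^{-2/q}$, all these models belong to $\mathcal P$ for large $B$.

Reveal the variables $(U_i^a,U_i^b)$, which have the same law under both hypotheses. The conditional means of $x_i$ then differ by $U_i^bv$. Let $v'$ be an independent copy of $v$. One plus the conditional chi-square divergence of the mixture from the first model equals
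$$\mathbb E_{v,v'}\exp\Big(\frac{v^\top v'}{\sigma^2}\sum_i(U_i^b)^2\Big)\le\Big(1+\frac2K\big(\cosh\tfrac12-1\big)\Big)^K\le e^{1/2}<2.$$
This proves the term $b_n$ for both targets.

*Step 4: growing noise.* Rescaling changes only constants, so we take $h=1$ and $\sigma^2\gtrsim\ell^\beta$. Define the entire function
$$f(z)=\int_{-1}^1e^{-(z-u)^2}e^{u^2}\,du=e^{-z^2}\frac{\sinh(2z)}z.$$
Let $\pi_0$ have density proportional to $e^{u^2}/f(u)$ on $[-1,1]$. Then $f\in\mathcal H$ is a positive eigenfunction of $\mathcal K_{\pi_0,1}$. It corresponds to $\gamma_1$, since it cannot be orthogonal to a nonnegative top eigenfunction.

For $k\ge1$, put
$$\Delta_k(u)=\sin(k\arccos u),\qquad c_k=\frac2\pi\int_{-1}^1f(u)^2\Delta_k(u)\,du.$$
The function $\Delta_k$ is orthogonal on $[-1,1]$ to polynomials of degree at most $k-2$. For $k\ge2$ and a small fixed $c>0$, define the probability measure
$$\pi_k(du)=\pi_0(du)+c\operatorname{sign}(c_k)\Delta_k(u)\,du.$$
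Its density is bounded above and below uniformly in $k$. Using $f$ in the Rayleigh quotient of $\mathcal C_{\pi_k,1}$ gives
$$\gamma_1(\pi_k,1)-\gamma_1(\pi_0,1)\gtrsim|c_k|. \tag{A.14}$$

We next locate large coefficients $c_k$. They appear in the Laurent expansion
$$\Psi(w):=(w-w^{-1})f\big((w+w^{-1})/2\big)^2=\sum_{k\ge1}c_k(w^k-w^{-k}).$$
Since $|f(z)|\le Ce^{(\operatorname{Im}z)^2}$, we have $|\Psi(w)|\le C|w|e^{|w|^2/2}$ for $|w|\ge1$. Cauchy's estimate on $|w|=\sqrt k$ gives $|c_k|\le C\sqrt k(e/k)^{k/2}$.

For large $\varrho$ with $\sin^2(\varrho-\varrho^{-1})=1$, the explicit formula for $f$ gives
$$2\sum_k|c_k|\varrho^k\ge|\Psi(\mathrm i\varrho)|\ge ce^{\varrho^2/2}/\varrho.$$
On the other hand,
$$|c_k|\varrho^k\le C\sqrt k\exp\{\varrho^2g(k/\varrho^2)/2\},\qquad g(x)=x(1-\log x).$$
The concave function $g$ has its unique maximum $1$ at $x=1$, and $g(x)\le-2x$ for $x\ge e^3$. For fixed $\eta\in(0,1/2)$, the indices with $|k/\varrho^2-1|>\eta$ therefore contribute at most $C\varrho^3e^{(1-c_\eta)\varrho^2/2}$ to the sum, where $c_\eta>0$. Consequently, for large $\varrho$ there is an integer $k$ with
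$$|k/\varrho^2-1|\le\eta,\qquad |c_k|\ge\varrho^{-k}. \tag{A.15}$$
A fixed such $k\ge4$ gives the pair $\pi_0,\pi_k$ used in Remark 3.8.

The admissible values of $\varrho$ have bounded gaps, so we may choose
$$\varrho^2=(1+3\eta+o(1))\frac{\ell}{(1+\beta)\log\ell}.$$
Since $\pi_0$ is centered, Jensen's inequality gives $\pi_0*\varphi_\sigma\ge e^{-1/(2\sigma^2)}\varphi_\sigma$. The chi-square divergence of $\pi_k*\varphi_\sigma$ from $\pi_0*\varphi_\sigma$ is thus at most
$$C\iint e^{uv/\sigma^2}\Delta_k(u)\Delta_k(v)\,du\,dv\le C\sum_{j\ge k-1}\frac1{\sigma^{2j}j!}\le n^{-(1-\eta)(1+3\eta)+o(1)}=o(1/n).$$
By (A.14) and (A.15), the leading eigenvalues differ by at least
$$n^{-(1+\eta)(1+3\eta)/(2+2\beta)-o(1)}.$$
Taking $\eta$ small in terms of $\epsilon$ completes the proof. ∎

## Appendix B. Standard Inequalities

**(B1) Bernstein's inequality** [17, Lemma 2.7.7 and Theorem 2.8.1]. Let $(X_i,Y_i)$, $i\le N$, be independent pairs whose components have sub-Gaussian norm at most one. Then
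$$\mathbb P\Big(\Big|\frac1N\sum_i(X_iY_i-\mathbb EX_iY_i)\Big|>t\Big)\le2e^{-cN\min(t,t^2)}.$$

**(B2) Sample covariance** [17, Theorem 4.6.1]. Let $X_1,\dots,X_N\in\mathbb R^d$ be independent, centered and isotropic, with bounded sub-Gaussian norms. Put $\delta=(\sqrt d+t)/\sqrt N$. With probability at least $1-2e^{-t^2}$,
$$\Big\|\frac1N\sum_iX_iX_i^\top-\mathbf I\Big\|\le C(\delta+\delta^2).$$

**(B3) Bounded differences** [2, Theorem 6.2]. Suppose a function of $m$ independent variables changes by at most $2/m$ when one variable is replaced. Then it deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.

**(B4) Davis–Kahan inequality** [5]. Let $M\succeq0$ have rank $r$ and least positive eigenvalue $\lambda$. Let $E$ be symmetric with $\|E\|<\lambda/2$. The projections $\Pi,\hat\Pi$ onto the top $r$ eigenvectors of $M$ and $M+E$ satisfy $\|(\mathbf I-\hat\Pi)\Pi\|\le2\|E\|/\lambda$.

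**(B5) Marcinkiewicz–Zygmund inequality.** For i.i.d. complex random variables and $k\ge2$,
$$\Big\|\frac1m\sum_{i=1}^m(X_i-\mathbb EX_i)\Big\|_{L^k}\le C_km^{-1/2}\|X_1\|_{L^k}.$$

**(B6) Le Cam's inequality.** Suppose two models, or two mixtures of models, have constant target values that differ by $a$. If their data distributions have total variation distance at most $1/2$, then every estimator has error at least $a/2$ with probability at least $1/4$ under one of the constituent models. A chi-square divergence of at most one is sufficient.
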